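# Bilinearization with Quadratic Outputs: Halving the Carleman Exponent for Generic Systems, Lower Bounds, and Stable $\mathcal H_2$ Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carleman bilinearization replaces a nonlinear control system of dimension $n$ by a bilinear system with linear output that has the same first $k$ Volterra kernels at an equilibrium. For fixed $k$, its order grows like $n^k$. We show that a bilinear system with quadratic output (BQO) achieves the same with order $O(n^{\lceil k/2\rceil})$ if the linearization is diagonalizable or nonresonant. Otherwise the bound is multiplied by the size of the largest Jordan block. For generic systems, even with only quadratic drift, this exponent is optimal among bilinear models with arbitrary smooth output maps, whereas a linear output requires the full Carleman order. These exact models are in general unstable: for generic stable systems, the least order of a stable exact model is asymptotic to $n^{k-1}/(k-1)!$. For stable systems we therefore also construct stable BQO models whose $\mathcal H_2$ error in the first $k$ kernels is at most $\varepsilon$ times a weighted $\mathcal H_2$ norm. This multiplies the order bound by $O(1+\log(1/\varepsilon))$, with a constant depending on $k$ and on the ratio of the decay rates. For even $k$, an explicit family shows that the exponents $k$ and $k/2$ remain optimal for approximation.

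**Keywords.** bilinear systems, quadratic outputs, Carleman bilinearization, Volterra series, minimal realization, $\mathcal H_2$ approximation

**MSC codes.** 93A15, 93B15, 93B20, 93C10

## 1. Introduction

Bilinear models frequently originate from nonlinear control systems $\mathcal S$ of the form

$$
\dot x=f(x)+g(x)u,\qquad x(0)=0,\qquad y=h(x), \tag{1.1}
$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. We assume that $f,g,h$ are real analytic near $0$, with $f(0)=0$ and $h(0)=0$, and we write $A=Df(0)$. A *bilinear model* of order $r$ is a system

$$
\dot{\widehat x}=\widehat A\widehat x+\sum_{i=1}^m\widehat N_i\widehat x\,u_i+\widehat Bu,\qquad \widehat x(0)=0,\qquad \widehat y=\widehat h(\widehat x), \tag{1.2}
$$

with $\widehat x(t)\in\mathbb R^r$ and a smooth map $\widehat h$ vanishing at $0$. It is a *BQO system* if $\widehat h$ is a polynomial of degree at most two. It is *stable* if all eigenvalues of $\widehat A$ have negative real part.

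For the input $\delta u$, the output of (1.1) expands as $\delta y_1+\delta^2y_2+\cdots$. We say that (1.2) *matches $k$ kernels* if it has the same terms $y_1,\dots,y_k$ for every $u$. The standard construction of such a model is Carleman bilinearization [4, 11, 14]. It has a linear output and, after repeated monomials are removed as in [1], order

$$
c(n,k):=\binom{n+k}{k}-1 .
$$

This growth restricts large-scale applications to very small $k$.

Faßbender, Gugercin and Peters recently developed balanced truncation [7] and $\mathcal H_2$ optimal reduction [8, 9] for BQO systems. These methods take the BQO system as given. The largest example in [8] is a nonlinear circuit with $200$ states, which is first expanded to $40{,}200$ states in order to match two kernels. The quadratic output is added afterwards as a quantity of interest.

We ask what the quadratic output gains when it is used in the bilinearization itself. For generic systems it lowers the exponent of $n$ from $k$ to $\lceil k/2\rceil$, and no other output map lowers it further. Up to a factor depending only on $k$, a BQO system of the size of the Carleman model of degree $k$ thus matches $2k$ kernels.

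Minimal bilinear realizations with linear output are described by classical theory [6], and Theorem 4.4(a) below is in that spirit. Crouch [5] realizes finite Volterra series by polynomial cascades, whose dynamics are not bilinear. Koopman bilinearizations [10] use functions of $x$ as states, as Carleman's does. We show that such models generically need order $\Omega(n^{k-1})$, whatever the output map.

Our construction uses three known tools. The first is Poincaré's linearizing transformation [2]. The second is an expansion over rooted trees; see [13] for a recent use in model reduction. The third is the device behind Van Loan's formula [15], which expresses the integral of a bilinear form through an adjoint equation run forward in time. The new step is to apply this device recursively, so that every tree term becomes a product of the states of two bilinear systems of balanced size.

The contributions are as follows, with $k\ge2$ fixed.

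- If $A$ is diagonalizable or nonresonant, then $y_1+\dots+y_k$ is the exact output of a possibly unstable BQO system of order $O(n^{\lceil k/2\rceil})$, for all $m$ and $p$. For other $A$, the size of the largest Jordan block enters as a factor (Theorem 3.5).
- For generic systems with $n\ge k$, every bilinear model matching $k$ kernels has order at least $(n/k)^{\lceil k/2\rceil}$. With a linear output, it has order at least $c(n,k)$ (Theorem 4.4).
- For generic stable systems, stable models matching $k$ kernels need order $(1+o(1))n^{k-1}/(k-1)!$, and a quadratic output attains this (Corollary 4.5).
- For stable $A$, the order bound of Theorem 3.5 holds for stable BQO approximations up to a factor logarithmic in the accuracy (Theorem 5.1). For even $k$, the exponents $k$ and $k/2$ remain optimal for approximation (Theorem 5.3).

Section 2 collects preliminaries and removes the nonlinear drift. Section 3 contains the constructions and Section 4 the lower bounds. Section 5 treats stable $\mathcal H_2$ approximation. Section 6 writes out the case $k=4$ and returns to the circuit from [8].

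## 2. Preliminaries

Throughout, $k\ge2$ and $q=\lceil k/2\rceil$. Let $\lambda=(\lambda_1,\dots,\lambda_n)$ list the eigenvalues of $A$, let $\Lambda=\max_l|\operatorname{Re}\lambda_l|$, and let $\nu$ be the size of the largest Jordan block of $A$. Multi-indices are denoted by $\alpha,\beta,\gamma\in\mathbb N_0^n$. We call $A$ *nonresonant* if $\alpha\cdot\lambda\ne\lambda_i$ for all $i$ and all $2\le|\alpha|\le k$. We put

$$
\Theta=1\ \text{ if $A$ is nonresonant},\qquad \Theta=k^4\nu\ \text{ otherwise}.
$$

Inputs are locally bounded. Estimates $O(\delta^j)$ refer to the input $\delta u$ and are uniform on bounded time intervals.

The Volterra kernels $K_j$ are defined by

$$
y_j(t)=\int_{t>a_1>\dots>a_j>0}K_j(a_1,\dots,a_j)\,\bigl(u(t-a_1)\otimes\dots\otimes u(t-a_j)\bigr)\,da .
$$

They exist and are unique [12]. The kernels of (1.2) are denoted by $\widehat K_j$. For $m=1$ and $\widehat h(\widehat x)=\widehat C\widehat x$, they are

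$$
\widehat K_j(a)=\widehat Ce^{\widehat Aa_j}\widehat Ne^{\widehat A(a_{j-1}-a_j)}\cdots\widehat Ne^{\widehat A(a_1-a_2)}\widehat B, \tag{2.1}
$$

and for $m>1$ each column has this form.

**Proposition 2.1** (Carleman bilinearization [4, 14])**.** *Differentiate the monomials $x^\alpha$, $1\le|\alpha|\le k$, along (1.1), and discard all monomials of higher degree in the result and in $h$. This gives a model of order $c(n,k)$ with linear output that matches $k$ kernels. The eigenvalues of $\widehat A$ are the corresponding numbers $\alpha\cdot\lambda$.*

For $\sigma\ge0$, let

$$
\|K\|_\sigma^2=\sum_{j=1}^k\int_{a_1>\dots>a_j>0}e^{2\sigma a_1}\|K_j(a)\|_F^2\,da .
$$

Then $\|K\|_0$ is the classical $\mathcal H_2$ norm [16] of the truncated Volterra series. If $A$ is stable and $\sigma_0=\min_l|\operatorname{Re}\lambda_l|$, then Proposition 2.1 and (2.1) give

$$
\|K_j(a)\|_F=O(e^{-\sigma a_1})\qquad\text{for every }\sigma<\sigma_0. \tag{2.2}
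$$

Hence $\|K\|_\sigma<\infty$ for $\sigma<\sigma_0$.

We identify a vector field with the derivation along it. The following is a special case of the kernel formula in [12].

**Lemma 2.2.** *Let $m=1$ and $f(x)=Ax$. Let $X(a)$ be the vector field $x\mapsto e^{Aa}g(e^{-Aa}x)$. Then*

$$
K_j(a)=\bigl(X(a_1)\cdots X(a_j)h\bigr)(0).
$$

*Proof.* The function $\zeta(s)=e^{A(t-s)}x(s)$ satisfies $\frac{d}{ds}\varphi(\zeta)=u(s)\,(X(t-s)\varphi)(\zeta)$ for every smooth $\varphi$. Integrate this identity repeatedly, starting with $\varphi=h$. ∎

Next we make the drift linear up to degree $k$. For nonresonant $A$ this is Poincaré's transformation. Resonant terms are absorbed by letting the transformation depend polynomially on time.

**Lemma 2.3.** *There are real polynomial maps $\widetilde g(a,z)$ and $\widetilde h(z)$, of degrees at most $k-1$ and $k$ in $z$, with the following property. For every $t\ge0$, the solution of*

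$$
z'(s)=Az(s)+\widetilde g(t-s,z(s))\,u(s),\qquad z(0)=0, \tag{2.3}
$$

*satisfies $\widetilde h(z(t))=y(t)+O(\delta^{k+1})$. The degree $D$ of $\widetilde g$ in $a$ satisfies $kD+1\le\Theta$. If $A$ is nonresonant, then $z=\Psi(x)+O(\delta^{k+1})$ for a polynomial map $\Psi$.*

*Proof.* We seek $\Psi(a,x)=\Psi_1+\dots+\Psi_k$, with $\Psi_1=x$ and $\Psi_j$ homogeneous of degree $j$ in $x$, such that

$$
-\partial_a\Psi+(D_x\Psi)f-A\Psi=O(\|x\|^{k+1}).
$$

In degree $j$ this reads $(\mathcal L_j-\partial_a)\Psi_j=R_j$, where $\mathcal L_j\Psi_j=(D_x\Psi_j)Ax-A\Psi_j$. The right side $R_j$ depends linearly on $\Psi_1,\dots,\Psi_{j-1}$, with coefficients independent of $a$.

The operator $\mathcal L_j$ is a restriction of the Kronecker sum of $-A$ and $j$ copies of $A^T$. Its eigenvalues are $\alpha\cdot\lambda-\lambda_i$ with $|\alpha|=j$, and its Jordan blocks have size at most $(j+1)\nu$. Split it into its invertible and nilpotent parts. On the invertible part, $\mathcal L_j-\partial_a$ is invertible on polynomials in $a$ of any bounded degree. On the nilpotent part, take

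$$
\Psi_j(a)=-\int_0^ae^{\mathcal L_j(a-a')}R_j(a')\,da',
$$

which raises the degree by at most $(j+1)\nu$. So $\Psi$ has degree at most $\sum_{j=2}^k(j+1)\nu\le k^2\nu$ in $a$. If $A$ is nonresonant, there is no nilpotent part, and $\Psi$ is unique and independent of $a$.

Let $\Phi(a,\cdot)$ be the local inverse of $\Psi(a,\cdot)$. By induction, its homogeneous part of degree $j$ has degree at most $(j-1)k^2\nu$ in $a$. Let $\widetilde g$ be the Taylor polynomial of degree $k-1$ in $z$ of $(D_x\Psi)g$ evaluated at $x=\Phi(a,z)$. Let $\widetilde h$ be the Taylor polynomial of degree $k$ of $h(\Phi(0,z))$. Then $D\le(k-1)k^2\nu$, so $kD+1\le k^4\nu$.

Since $x=O(\delta)$, the function $\Psi(t-s,x(s))$ satisfies (2.3) up to $O(\delta^{k+1})$. Gronwall's inequality completes the proof. ∎

## 3. BQO realizations of truncated Volterra series

### 3.1. Saving one degree

We call a model *lifted* if $\widehat x=\psi(x)+O(\delta^{k+1})$ for all inputs, with a fixed smooth map $\psi$. Lemma 2.3 already gives a lifted model that is smaller than Carleman's.

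**Theorem 3.1.** *If $A$ is nonresonant, a lifted BQO system of order $c(n,k-1)$ matches $k$ kernels. It is stable if $A$ is stable.*

*Proof.* Let $\pi(z)$ be the vector of monomials of degrees $1,\dots,k-1$. The drift in (2.3) is linear and so preserves degrees. Hence

$$
\pi(z)'=\widehat A\pi(z)+\sum_i\widehat N_i\pi(z)u_i+\widehat Bu+O(\|z\|^k\|u\|),
$$

where $\widehat A$ has the eigenvalues $\alpha\cdot\lambda$, $1\le|\alpha|\le k-1$. Dropping the remainder gives a state $\widehat x=\pi(z)+O(\delta^{k+1})$. Every monomial of degree $k$ is a product of two entries of $\pi(z)$. Therefore $\widetilde h=\widehat h\circ\pi$ for a quadratic $\widehat h$. ∎

### 3.2. Splitting the tree expansion

In this subsection $t$ is fixed, and $\widetilde g(a,z)$ may depend on $a$ in any continuous way. Write

$$
\widetilde g(a,z)=\sum_{l\ge0}g^{(l)}(a)[z,\dots,z],\qquad \widetilde h(z)=\sum_{l\ge1}h^{(l)}[z,\dots,z],
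$$

with $l$-linear maps $g^{(l)}(a)$ and $h^{(l)}$. For an ordered rooted tree $\tau$ whose root carries the subtrees $\tau_1,\dots,\tau_l$, $l\ge0$, define

$$
z_\tau'=Az_\tau+g^{(l)}(t-s)[z_{\tau_1},\dots,z_{\tau_l}]\,u(s),\qquad z_\tau(0)=0. \tag{3.1}
$$

Comparing powers of $\delta$ in (2.3) shows that the term of degree $d$ in $z$ is the sum of the $z_\tau$ over all trees with $d$ vertices. The term of degree $j$ in $\widetilde h(z(t))$ is therefore

$$
\sum_{(\tau_1,\dots,\tau_l)}h^{(l)}[z_{\tau_1}(t),\dots,z_{\tau_l}(t)], \tag{3.2}
$$

summed over ordered forests with $j$ vertices. Their number is the $j$th Catalan number, which is at most $4^j$.

**Definition 3.2.** A *graded system of type $(d,\xi)$* is an equation

$$
v'(s)=\Bigl(F+\sum_{i=1}^mu_i(s)G_i(t-s)\Bigr)v(s),\qquad v(0)=1\in V_0,
$$

on a real space $V=V_0\oplus\dots\oplus V_d$ with $V_0=\mathbb R$, such that:

1. $FV_0=0$, $FV_j\subset V_j$ and $G_i(a)V_j\subset V_{j+1}$, where $V_{d+1}=0$;
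2. the entries of $G_i(a)$ are constant linear combinations of the coefficients of $\widetilde g(a,\cdot)$;
3. $\dim V\le2^dn^\xi$, and every eigenvalue of $F$ has real part in $[-\xi\Lambda,\xi\Lambda]$.

The component of $v$ in $V_0$ is constantly $1$. The trivial system $V=\mathbb R$ has type $(0,0)$. If $v$ and $\bar v$ have types $(d,\xi)$ and $(\bar d,\bar\xi)$, then $v\otimes\bar v$ has type $(d+\bar d,\xi+\bar\xi)$, because its matrices are Kronecker sums.

The central observation is that the cost $n^d$ of a tree can be distributed arbitrarily between two factors.

**Lemma 3.3.** *Let $\tau$ have $d$ vertices, and let $\xi,\eta\ge0$ be integers with $\xi+\eta=d$. There are graded systems $v$ and $w$ of types $(d,\xi)$ and $(d,\eta)$, and a constant bilinear map $M:V\times W\to\mathbb R^n$, such that*

$$
z_\tau(s)=M(v(s),w(s)).
$$

*Moreover, $M$ vanishes on $V_i\times W_j$ unless $i+j=d$. The matrices $F$, the functions $G_i$ and the map $M$ do not depend on $t$ or $u$.*

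*Proof.* We use induction on $d$. By symmetry, assume $\xi\ge\eta$. Put

$$
(\xi^\circ,\eta^\circ)=(\xi,\eta-1)\ \text{ if }\eta\ge1,\qquad(\xi^\circ,\eta^\circ)=(\xi-1,0)\ \text{ if }\eta=0 .
$$

In both cases

$$
\xi^\circ+\eta^\circ=d-1,\qquad\xi^\circ\le\xi,\qquad\eta^\circ\le\eta,\qquad\eta^\circ+1\le\xi. \tag{3.3}
$$

The subtrees $\tau_i$ have $d_i$ vertices, with $\sum d_i=d-1$. Choose splittings $d_i=\xi_i+\eta_i$ with $\sum\xi_i=\xi^\circ$, and apply the induction hypothesis to each subtree. The Kronecker products $v^\circ$ and $w$ of the first and second factors have types $(d-1,\xi^\circ)$ and $(d-1,\eta^\circ)$. If $d=1$, there are no subtrees and both systems are trivial.

Equation (3.1) becomes

$$
z_\tau'=Az_\tau+R_s(v^\circ,w).
$$

Here $R_s$ is a bilinear map that depends linearly on $u(s)$ and on $g^{(l)}(t-s)$. It vanishes on $V_i^\circ\times W_j$ unless $i+j=d-1$.

Write the equation of $w$ as $w'=(F_W+G_W(s))w$. Define a linear map $Y(s):W\to\mathbb R^n$ by

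$$
Y'=AY-Y\bigl(F_W+G_W(s)\bigr)+R_s(v^\circ,\cdot\,),\qquad Y(0)=0. \tag{3.4}
$$

By the product rule, $(Yw)'=A(Yw)+R_s(v^\circ,w)$. Hence $z_\tau=Yw$. We take $v=(v^\circ,Y)$ and $M(v,w)=Yw$.

It remains to check that $v$ is a graded system of type $(d,\xi)$. Equation (3.4) is linear in $(v^\circ,Y)$ and does not contain the state $w$. Give $\operatorname{Hom}(W_j,\mathbb R^n)$ the grade $d-j$, which lies between $1$ and $d$. Then:

- The map $Y\mapsto AY-YF_W$ preserves grades.
- The map $Y\mapsto YG_W$ sends $\operatorname{Hom}(W_{j+1},\mathbb R^n)$ to $\operatorname{Hom}(W_j,\mathbb R^n)$ and annihilates $\operatorname{Hom}(W_0,\mathbb R^n)$. So it raises grades by one.
- The map $v^\circ\mapsto R_s(v^\circ,\cdot)$ sends $V_i^\circ$ to $\operatorname{Hom}(W_{d-1-i},\mathbb R^n)$, which has grade $i+1$.

This proves condition 1 and the claim about the support of $M$. Condition 2 is inherited from $v^\circ$, $w$ and $R_s$. By (3.3),

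$$
\dim V\le2^{d-1}n^{\xi^\circ}+2^{d-1}n^{\eta^\circ+1}\le2^dn^\xi .
$$

The new eigenvalues are differences of eigenvalues of $A$ and $F_W$. Their real parts have modulus at most $(1+\eta^\circ)\Lambda\le\xi\Lambda$. Finally, $w$ also has type $(d,\eta)$. ∎

### 3.3. The realization theorem

We now assemble the factors and remove the dependence of their coefficients on $t-s$. The exponential factor in the next statement is needed in Section 5.

**Proposition 3.4.** *Let $\mu\ge0$, and let $e^{\mu a}\widetilde g(a,z)$ be a polynomial of degree at most $D$ in $a$. There is a BQO system of order at most*

$$
3\cdot8^k(kD+1)\,n^q
$$

*whose output at each time $t$ is the sum of the terms of degrees $1,\dots,k$ of $\widetilde h(z(t))$, with $z$ from (2.3). The eigenvalues of $\widehat A$ have real part at most $q\Lambda-\mu$. Every product of $k$ matrices $\widehat N_i$ is zero.*

*Proof.* Consider a forest with $j\le k$ vertices. Choose splittings of its trees that add up to $(\lceil j/2\rceil,\lfloor j/2\rfloor)$. By Lemma 3.3 and Kronecker products, its term in (3.2) is a constant bilinear function of two graded systems, of types $(j,\lceil j/2\rceil)$ and $(j,\lfloor j/2\rfloor)$. This function vanishes on $V_0\times W_0$. The total dimension of all these systems is at most

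$$
\sum_{j=1}^k4^j\cdot2\cdot2^jn^q\le3\cdot8^kn^q .
$$

Take one of them. By condition 2, $G_i(a)=e^{-\mu a}P_i(a)$ with matrix polynomials $P_i$ of degree at most $D$. Write $v_j(s,t)$ for its component of grade $j$, and let the parameter $t$ range over $\mathbb R$. By induction on $j$, $e^{j\mu t}v_j(s,t)$ is a polynomial in $t$ of degree at most $jD$. Hence

$$
p_j(s,a):=e^{j\mu a}v_j(s,s+a)
$$

is a polynomial in $a$ of degree at most $jD$. Differentiation gives, for $j\ge1$,

$$
\partial_sp_j=(F-j\mu+\partial_a)p_j+\sum_{i=1}^mu_i(s)P_i(a)\,p_{j-1},\qquad p_j(0,\cdot)=0,\qquad p_0=1 .
$$

For the coefficients of $p_1,p_2,\dots$, this is a time-invariant state equation of the form (1.2). The term containing $p_0$ supplies $\widehat Bu$. Its order is at most $(kD+1)\dim V$, and $v_j(t,t)=p_j(t,0)$ is part of its state.

The operator $\partial_a$ is nilpotent and commutes with $F$. So the eigenvalues in grade $j\ge1$ are those of $F|_{V_j}$ shifted by $-j\mu$. The input matrices raise the grade, which gives the claim about products.

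Now take the direct sum of all these state equations. By (3.2), the required output is a polynomial of degree at most two in the joint state, without constant term. ∎

Lemma 2.3 and Proposition 3.4 with $\mu=0$ give the main construction.

**Theorem 3.5.** *For every system (1.1) and every $k\ge2$, there is a real BQO system, not necessarily stable, of order*

$$
r\le3\cdot8^k\,\Theta\,n^{\lceil k/2\rceil}
$$

*such that $\widehat y=y_1+\dots+y_k$ for all inputs and all times. Here $\Theta=1$ if $A$ is nonresonant, and $\Theta=k^4\nu$ otherwise.*

## 4. Lower bounds for bilinear models

In this section $m=p=1$. The bounds carry over to several inputs and outputs by restriction to one channel.

### 4.1. Nondegenerate systems

Call the eigenvalues of $A$ *independent* if $\sum_lc_l\lambda_l\ne0$ for every nonzero $c\in\mathbb Z^n$ with $\sum_l|c_l|\le2k$. The product of these finitely many linear forms is symmetric in $\lambda$, so it is a nonzero polynomial in the entries of $A$. Independence is therefore generic.

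It also implies that $A$ is diagonalizable and nonresonant. In complex eigenvector coordinates, write

$$
\widetilde g_i(z)=\sum_{|\alpha|\le k-1}g_{i,\alpha}z^\alpha,\qquad\widetilde h(z)=\sum_{1\le|\alpha|\le k}h_\alpha z^\alpha,\qquad b_i=g_{i,0}.
$$

**Definition 4.1.** The system $\mathcal S$ is *nondegenerate* if the eigenvalues of $A$ are independent, all $h_\alpha$ are nonzero, and $g_{i,\alpha}\ne0$ whenever $\alpha_i=0$. It is *fully nondegenerate* if, in addition, all $g_{i,\alpha}$ are nonzero.

Nondegeneracy does not require nonlinearities of high degree.

**Proposition 4.2.** *Fix a real matrix $A$ with independent eigenvalues. The system*

$$
\dot x=Ax+H(x\otimes x)+Bu,\qquad y=Cx
$$

*is nondegenerate for all real $(H,B,C)$ outside a proper algebraic subset. The same holds for polynomial systems with linear part $A$ and any larger degree bounds on $f,g,h$. If $g$ may have degree $k-1$, full nondegeneracy is generic in the same sense.*

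*Proof.* By the proof of Lemma 2.3, each $h_\alpha$ and each $g_{i,\alpha}$ is a polynomial in the free coefficients. A nonzero complex polynomial does not vanish at all real points. So it suffices to find, for each coefficient separately, one complex system in eigenvector coordinates for which it is nonzero.

The drift $\dot x_l=\lambda_lx_l+x_l\sum_jx_j$ is linearized by $x=z/(1-\sum_jz_j/\lambda_j)$. For $y=x_i$, every $h_\alpha$ with $\alpha_i\ge1$ is then nonzero.

Next, take $\dot x_i=\lambda_ix_i+x_i\sum_{j\ne i}x_j+u$ and $\dot x_j=\lambda_jx_j$ for $j\ne i$. Put $E=\exp(-\sum_{j\ne i}x_j/\lambda_j)$, $z_i=x_iE$ and $z_j=x_j$. Then $\dot z_i=\lambda_iz_i+Eu$. So $g_{i,\alpha}\ne0$ whenever $\alpha_i=0$.

For the last assertion, take $f(x)=Ax$ and let $g$ be an arbitrary polynomial of degree $k-1$. Then $\widetilde g=g$. ∎

### 4.2. Eigenvalues forced by the kernels

Let $\mathcal S$ be nondegenerate, and let (1.2) match $k$ kernels. We apply Lemma 2.2 to (2.3) and to (1.2). For (2.3),

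$$
X(a)=\sum_\omega e^{\omega a}X_\omega,\qquad X_\omega=\sum_{\lambda_i-\alpha\cdot\lambda=\omega}g_{i,\alpha}z^\alpha\partial_i . \tag{4.1}
$$

By independence, $X_{\lambda_l}=b_l\partial_l$.

For the model, let $\Pi_\mu$ be the spectral projector of $\widehat A$ at $\mu$, with $\Pi_\mu=0$ off the spectrum. The field $\widehat X(a)$ is a combination of functions $a^le^{\omega a}$. Its coefficient at $a^0e^{\omega a}$ is the affine field

$$
\widehat X_\omega:\ \widehat x\mapsto N_\omega\widehat x+B_\omega,\qquad N_\omega=\sum_\mu\Pi_{\mu+\omega}\widehat N\Pi_\mu,\qquad B_\omega=\Pi_\omega\widehat B .
$$

Exponential monomials are linearly independent on open sets. Comparing coefficients in $K_j=\widehat K_j$ therefore gives

$$
(X_{\omega_1}\cdots X_{\omega_j}\widetilde h)(0)=(\widehat X_{\omega_1}\cdots\widehat X_{\omega_j}\widehat h)(0),\qquad j\le k. \tag{4.2}
$$

Define

$$
v(\omega_1,\dots,\omega_j)=N_{\omega_j}\cdots N_{\omega_2}B_{\omega_1}\in\operatorname{range}\Pi_{\omega_1+\dots+\omega_j}. \tag{4.3}
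$$

If this vector is nonzero, then so is $v(\omega_1,\dots,\omega_l)$ for every $l\le j$. All partial sums $\omega_1+\dots+\omega_l$ are then eigenvalues of $\widehat A$.

For a linear output, the right side of (4.2) equals $\widehat Cv(\omega_1,\dots,\omega_j)$. For a general output, Lie brackets eliminate the nonlinear part of $\widehat h$.

**Lemma 4.3.** *Let $|\alpha|\le k-1$ and $g_{i,\alpha}\ne0$. Form the list consisting of $\omega^*=\lambda_i-\alpha\cdot\lambda$ and of $\alpha_l$ copies of each $\lambda_l$. For some ordering of this list, the vector (4.3) is nonzero.*

*Proof.* Let $Z$ be the field obtained from $X_{\omega^*}$ by taking, for each $l$, the bracket with $X_{\lambda_l}=b_l\partial_l$ a total of $\alpha_l$ times. This applies $b^\alpha\partial^\alpha$ to the coefficients of $X_{\omega^*}$.

Only the monomial $z^\alpha$ contributes at $0$. Since the eigenvalues are distinct, it occurs in $X_{\omega^*}$ only in front of $\partial_i$. Thus

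$$
(Z\widetilde h)(0)=\alpha!\,b^\alpha g_{i,\alpha}h_{e_i}\ne0 .
$$

Let $\widehat Z$ be the same iterated bracket of the fields $\widehat X_\omega$. By (4.2), $D\widehat h(0)\widehat Z(0)\ne0$, so $\widehat Z(0)\ne0$.

The bracket of the fields $N\widehat x+B$ and $N'\widehat x+B'$ is $(N'N-NN')\widehat x+N'B-NB'$. Hence $\widehat Z(0)$ is a signed sum of vectors (4.3) over orderings of the list. One of them is nonzero. ∎

**Theorem 4.4.** *Let $\mathcal S$ be nondegenerate with $n\ge k\ge2$, and let a bilinear model (1.2) of order $r$ match $k$ kernels.*

*(a) If $\widehat h$ is linear, then $r\ge c(n,k)$.*

*(b) If $A$ and $\widehat A$ are stable, then $r\ge c(n-1,k-1)$. If $\mathcal S$ is also fully nondegenerate, then $r\ge c(n,k-1)$.*

*(c) If the model is lifted, then $r\ge c(n,k-1)$.*

*(d) In every case, $r\ge\binom nq\big/\binom kq\ge(n/k)^{\lceil k/2\rceil}$.*

*Parts (b), (c) and (d) hold for arbitrary smooth $\widehat h$.*

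*Proof.* (a) Let $1\le|\alpha|\le k$, and use in (4.2) a list with $\alpha_l$ copies of each $\lambda_l$. The left side is $\alpha!\,b^\alpha h_\alpha\ne0$. So (4.3) is nonzero, and $\alpha\cdot\lambda$ is an eigenvalue of $\widehat A$. These $c(n,k)$ numbers are distinct by independence.

For the other parts, take an ordering from Lemma 4.3. Let $\beta\le\alpha$ count the eigenvalues that follow $\omega^*$. The partial sum ending with $\omega^*$ is $\lambda_i-\beta\cdot\lambda$. If $\beta=0$ and $\alpha\ne0$, then the preceding partial sum $\alpha\cdot\lambda$ is an eigenvalue of $\widehat A$.

(b) Choose $i$ with $\operatorname{Re}\lambda_i$ maximal. If $\beta\ne0$, then

$$
\operatorname{Re}(\lambda_i-\beta\cdot\lambda)\ge(1-|\beta|)\operatorname{Re}\lambda_i\ge0,
$$

which contradicts the stability of $\widehat A$. So $\alpha\cdot\lambda$ is an eigenvalue whenever $\alpha\ne0$ and $g_{i,\alpha}\ne0$. Counting these $\alpha$ gives both bounds.

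(c) Let $1\le|\alpha|\le k-1$. Since $n\ge k$, there is an $i$ with $\alpha_i=0$. Let $\omega^*$ occupy position $l$ in the ordering.

Apply (4.2) componentwise to the output $\psi$ of $\mathcal S$ and the output $\widehat x$ of the model. Writing $\widetilde\psi$ for $\psi$ in the coordinates $z$, we obtain

$$
(X_{\omega_1}\cdots X_{\omega_l}\widetilde\psi)(0)=v(\omega_1,\dots,\omega_l)\ne0 .
$$

Give $z^\gamma$ the weight $\gamma\cdot\lambda$. By (4.1), $X_\omega$ lowers weights by $\omega$, lowers degrees by at most one, and annihilates constants. Therefore $\lambda_i-\beta\cdot\lambda=\gamma\cdot\lambda$ for some $\gamma$ with $1\le|\gamma|\le l$. Since $l+|\beta|\le k$, nonresonance forces $\beta=0$. Thus every such $\alpha\cdot\lambda$ is an eigenvalue of $\widehat A$.

(d) Let $I\subset\{1,\dots,n\}$ have $k$ elements. Choose $i\in I$, and let $\alpha$ be the indicator vector of $I\setminus\{i\}$.

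If at least $q$ entries precede $\omega^*$, then the $q$th partial sum is a sum of $q$ distinct $\lambda_l$ with $l\in I$. Otherwise at least $k-q\ge q-1$ entries follow $\omega^*$. The partial sum omitting the last $q-1$ entries is then $\lambda_i$ minus a sum of $q-1$ distinct $\lambda_l$ with $l\in I\setminus\{i\}$.

In both cases, $\widehat A$ has an eigenvalue $\sum_{l\in J}\pm\lambda_l$ with $J\subset I$ and $|J|=q$. By independence, different sets $J$ give different eigenvalues. Each $J$ lies in $\binom{n-q}{k-q}$ sets $I$. Hence

$$
r\ge\binom nk\Big/\binom{n-q}{k-q}=\binom nq\Big/\binom kq\ge(n/k)^q .\qquad∎
$$

Together with Proposition 2.1 and Theorems 3.1 and 3.5, this determines the growth of the least order in each model class.

**Corollary 4.5.** *Let $\mathcal S$ be nondegenerate with stable $A$ and $n\ge k\ge2$. The least order $r$ of a bilinear model matching $k$ kernels is as follows.*

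| State equation | Output map | Least order |
|---|---|---|
| arbitrary | linear | $r=c(n,k)$ |
| lifted | arbitrary | $r=c(n,k-1)$ |
| stable | arbitrary | $c(n-1,k-1)\le r\le c(n,k-1)$ |
| arbitrary | arbitrary | $(n/k)^{\lceil k/2\rceil}\le r\le3\cdot8^kn^{\lceil k/2\rceil}$ |

*In the last three rows, the upper bounds are achieved with quadratic outputs. In the third row, $r=c(n,k-1)$ if $\mathcal S$ is fully nondegenerate.*

In particular, for fixed $k\ge4$ and large $n$, every smallest model of such a system fails to be stable, although $A$ is stable.

## 5. $\mathcal H_2$ approximation by stable BQO systems

### 5.1. Recovering stability

The reduction methods in [7, 8, 9] start from a stable system. We show that the obstruction in Theorem 4.4(b) disappears once a small error is allowed. The idea is to let the input fade with its age.

**Theorem 5.1.** *Let $A$ be stable, $0<\sigma<\sigma_0$ and $0<\varepsilon<1$. There is a stable BQO system of order*

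$$
r\le3\cdot8^k\,n^{\lceil k/2\rceil}\Bigl(\Theta+k\Bigl(1+\frac{k\Lambda}{\sigma}\Bigr)\log\frac k\varepsilon\Bigr)
$$

*such that $\widehat K_j=0$ for $j>k$ and*

$$
\|K_j(a)-\widehat K_j(a)\|_F\le\varepsilon\,e^{\sigma a_1}\|K_j(a)\|_F\qquad\text{for }j\le k. \tag{5.1}
$$

*In particular, $\|K-\widehat K\|_0\le\varepsilon\|K\|_\sigma$.*

*Proof.* Put $\mu=k\Lambda$, $\vartheta=1+\sigma/\mu$ and $L=\lfloor\log(k/\varepsilon)/\log\vartheta\rfloor$. Since $\log(1+x)\ge x/(1+x)$, we have $L\le(1+\mu/\sigma)\log(k/\varepsilon)$. Define

$$
\phi(a)=e^{-\mu a}\sum_{l=0}^L\frac{(\mu a)^l}{l!}.
$$

For $a\ge0$, we have $0\le\phi(a)\le1$ and

$$
1-\phi(a)\le\vartheta^{-L-1}e^{-\mu a}\sum_{l>L}\frac{(\vartheta\mu a)^l}{l!}\le\frac\varepsilon k\,e^{\sigma a}.
$$

Apply Proposition 3.4 to $\phi(a)\widetilde g(a,z)$, with $\widetilde g$ from Lemma 2.3. The polynomial degree is now at most $D+L$, which gives the bound on $r$. The model is stable because $q\Lambda-k\Lambda<0$.

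Multiplying $\widetilde g$ by $\phi$ in (2.3) is the same as replacing $u(s)$ by $\phi(t-s)u(s)$. Hence

$$
\widehat K_j(a)=\phi(a_1)\cdots\phi(a_j)\,K_j(a),\qquad j\le k .
$$

Finally, $0\le1-\prod_i\phi(a_i)\le\sum_i(1-\phi(a_i))\le\varepsilon e^{\sigma a_1}$. ∎

For $\sigma=\sigma_0/2$, the additional cost depends only on $k$, $\varepsilon$ and $\Lambda/\sigma_0$. It does not depend on the frequencies $\operatorname{Im}\lambda_l$.

Products of $k$ matrices $\widehat N_i$ vanish, so the series defining the $\mathcal H_2$ norm of [8] terminate. That norm is therefore finite for this model without any rescaling of the input.

**Corollary 5.2.** *In Theorem 5.1, there are $C,\rho_0>0$, depending on $\mathcal S$, $k$ and $\sigma$ but not on $\varepsilon$, such that*

$$
\sup_{t\ge0}\|y(t)-\widehat y(t)\|\le C(\rho^{k+1}+\varepsilon\rho)\qquad\text{whenever }\|u\|_{L^\infty}\le\rho\le\rho_0 .
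$$

*Proof.* Write (1.1) as $x=e^{A\cdot}*(f(x)-Ax+g(x)u)$. Since $A$ is stable, the implicit function theorem shows that $u\mapsto y$ is smooth near $0$ in $L^\infty(0,\infty)$. By Taylor's theorem, $y-\sum_{j\le k}y_j=O(\rho^{k+1})$ uniformly in time. By (2.2) and (5.1), each $K_j-\widehat K_j$ with $j\le k$ has $L^1$ norm $O(\varepsilon)$. ∎

### 5.2. Lower bounds for approximation

The gap between linear and quadratic outputs also persists under approximation.

**Theorem 5.3.** *Let $k\ge2$ and $\varepsilon_k=\frac12e^{-2k}(2k)^{-k/2}$. For every $n=4\ell$ with $\ell\ge k$, there is a polynomial system (1.1) with stable $A$, one input and two outputs, that has the following properties.*

*(a) Every bilinear model with $\|K-\widehat K\|_0<\varepsilon_k\|K\|_0$ satisfies $r(r+1)>\frac12\left(\frac n{2k}\right)^k$. If its output is linear, then $r>\frac12\left(\frac n{2k}\right)^k$.*

*(b) For every $0<\varepsilon<1$, a stable BQO system of order at most $C_kn^{\lceil k/2\rceil}\log(2/\varepsilon)$ satisfies $\|K-\widehat K\|_0\le\varepsilon\|K\|_0$. The constant $C_k$ depends only on $k$.*

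*Proof.* Let $\Omega=\{\pm2\pi3^l:1\le l\le\ell\}$ and $\chi(a)=\sum_{\omega\in\Omega}e^{\mathrm i\omega a}$. The function $\chi$ is real, even and $1$-periodic, and $\int_0^1\chi^2=2\ell$. Let $(A_0,B_0,C_0)$ be a real realization of order $2\ell$ of $\kappa(a)=e^{-a}\chi(a)$. Consider

$$
\dot x_1=A_0x_1+B_0u,\qquad\dot x_2=A_0x_2+B_0(C_0x_1)^{k-1}u,\qquad y=\bigl((C_0x_1)^k,\ C_0x_2\bigr).
$$

Only the $k$th kernel is nonzero. Its components are

$$
K^{(1)}=k!\prod_{i=1}^k\kappa(a_i),\qquad K^{(2)}=(k-1)!\,\kappa(a_k)\prod_{i<k}\kappa(a_i-a_k).
$$

We have $\int_0^\infty e^a\kappa(a)^2da\le2\ell/(1-e^{-1})\le n$. In each product, $a_1$ is at most the sum of the arguments of $\kappa$. Therefore

$$
\|K\|_0^2\le\|K\|_{1/2}^2\le2\,k!\,n^k. \tag{5.2}
$$

Regard

$$
T(\theta;s_1,\dots,s_k)=\prod_{i=1}^k\chi(\theta-s_i)=\sum_{\omega\in\Omega^k}e^{\mathrm i\theta\sum_i\omega_i}\,e^{-\mathrm i\sum_i\omega_is_i}
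$$

as an integral kernel between $\theta$ and $s$, with each variable ranging over a unit interval. Its squared singular values are the numbers of tuples $\omega$ with a given sum.

Tuples whose entries have distinct moduli produce $J=2^k\binom\ell k\ge(n/(2k))^k$ different sums, each at least $k!$ times. By the Eckart–Young theorem, every kernel of rank at most $J/2$ has squared $L^2$ distance at least $k!\,J/2$ from $T$.

*Linear output.* Take input times $s_1,\dots,s_k\in(0,1)$ and an output time $t\in(1,2)$. Evaluate the kernels at the ages $t-s_i$, arranged in decreasing order. Then $K^{(1)}$ equals $k!\,T(t;s)$ times a weight. The weight is a product of functions of single variables and is at least $e^{-2k}$.

By (2.1), $\widehat K^{(1)}$ has rank at most $r$ as a kernel between $t$ and $s$. Division by the weight preserves this rank. For each $t$, the integral of $|K^{(1)}-\widehat K^{(1)}|^2$ over $s$ is at most $k!\,\|K-\widehat K\|_0^2$. So $r\le J/2$ implies

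$$
\|K-\widehat K\|_0^2\ge e^{-4k}\,k!\,J/2. \tag{5.3}
$$

*Arbitrary output.* Take input times $s_1,\dots,s_{k-1}\in(0,1)$ and $\theta\in(1,2)$, and an output time $t\in(2,3)$. Then $K^{(2)}$ equals $(k-1)!\,T(\theta;s_1,\dots,s_{k-1},t)$ times a weight with the same two properties.

By Lemma 2.2, $\widehat K^{(2)}$ is linear in $\widehat X(t-\theta)$. It is therefore a linear combination of the $r^2+r$ entries of $e^{-\widehat A\theta}\widehat Ne^{\widehat A\theta}$ and $e^{-\widehat A\theta}\widehat B$, with coefficients independent of $\theta$. Its rank between $\theta$ and the other variables is thus at most $r(r+1)$.

For each $t$, the integral of the squared error over the input times is at most $(k-1)!\,\|K-\widehat K\|_0^2$. So $r(r+1)\le J/2$ again implies (5.3).

By (5.2), inequality (5.3) gives $\|K-\widehat K\|_0\ge\varepsilon_k\|K\|_{1/2}\ge\varepsilon_k\|K\|_0$. This proves (a).

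Taking $\widehat K=0$ also shows that $\|K\|_0\ge\varepsilon_k\|K\|_{1/2}$. All eigenvalues of $A$ have real part $-1$, so $A$ is nonresonant and $\Lambda=\sigma_0=1$. Part (b) follows from Theorem 5.1 with $\sigma=1/2$ and accuracy $\varepsilon\varepsilon_k$. ∎

## 6. Examples

### 6.1. Four kernels with $3n(n+1)/2$ states

The factor $8^k$ in Theorem 3.5 results from treating all trees separately. For $k=4$, they can be merged into a small explicit model. Let $A$ be nonresonant and $m=1$, and write (2.3) as

$$
\dot z=Az+\bigl(b+Gz+g^{(2)}[z,z]+g^{(3)}[z,z,z]\bigr)u .
$$

We extend multilinear maps linearly, so that a symmetric matrix can replace a pair $z,z$ of arguments. For $v\in\mathbb R^n$, $Q=Q^T\in\mathbb R^{n\times n}$ and $Y\in\mathbb R^{n\times n}$, all initially zero, consider

$$
\begin{aligned}
\dot v&=Av+\bigl(b+Gv+g^{(2)}[Q]-Yb\bigr)u,\\
\dot Q&=AQ+QA^T+\bigl(bv^T+vb^T+GQ+QG^T\bigr)u,\\
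\dot Y&=AY-YA+g^{(3)}[Q,\cdot\,]\,u,\\
\widehat y&=h^{(1)}[v+Yv]+h^{(2)}[v,v]+h^{(3)}[Q,v]+h^{(4)}[Q,Q].
\end{aligned} \tag{6.1}
$$

This is a BQO system of order $3n(n+1)/2$.

Here $v=O(\delta)$, $Q=O(\delta^2)$ and $Y=O(\delta^3)$. As in Theorem 3.1, it follows that $v=z+O(\delta^4)$ and $Q=zz^T+O(\delta^4)$. In the derivative of $v+Yv$, the two terms containing $Yb$ cancel, and $g^{(3)}[Q,v]u$ supplies the missing cubic term. Thus $e=z-v-Yv$ satisfies $\dot e=Ae+O(\delta^5)$. Consequently $\widehat y=y+O(\delta^5)$, and (6.1) matches four kernels.

### 6.2. Nonlinear RC circuit

The circuit from [3] used in [8] has $n=200$. Its linear part is $41\operatorname{tridiag}(1,-2,1)$, with the last diagonal entry replaced by $-41$. The eigenvalues are $-41(2+\zeta^l+\zeta^{-l})$ for $l=1,\dots,200$, where $\zeta=e^{2\pi\mathrm i/401}$.

A resonance of degree at most four would give an integer relation among at most eleven powers of $\zeta$, with nonzero constant term. This is impossible because $401$ is prime. Theorem 3.1 and (6.1) therefore apply and give the following orders.

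| Kernels matched | Carleman order $c(200,k)$ | BQO order | BQO system stable |
|---|---|---|---|
| 2 | 20,300 | 200 | yes |
| 3 | 1,373,700 | 20,300 | yes |
| 4 | 70,058,750 | 60,300 | no |

The model of order $40{,}200$ in [8] is the Carleman model of the first row with repeated monomials. The stable BQO system of order $200$ has the same first two kernels, although the higher kernels may differ.

## 7. Conclusion

For generic nonlinear systems and a fixed number $k$ of Volterra kernels, the least order of a bilinear model grows like $n^k$ with a linear output and like $n^{\lceil k/2\rceil}$ with a quadratic output. More general output maps do not improve the exponent. For $k\ge4$, attaining it requires states that are not functions of the original state. For generic stable systems, exact matching by a stable model costs order $n^{k-1}$, while stable approximation retains the smaller exponent at a cost logarithmic in the accuracy.

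These results count states in the regime where $n$ is large compared with $k$. The matrices may be dense, and they may be ill-conditioned near resonances or for small $\varepsilon$. We have not studied their numerical use with the algorithms of [8, 9]. For odd $k$, Theorem 5.3 also leaves a gap between the exponents $k/2$ and $(k+1)/2$ for approximation.

## References

[1] T. Akiba and Y. Morii, *Duplicate-aware shift-and-lift Carleman linearization: Structure, complexity, and comparative evaluation*, arXiv:2605.05901, 2026.

[2] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Springer, 1988.

[3] Z. Bai and D. Skoogh, *A projection method for model reduction of bilinear dynamical systems*, Linear Algebra Appl., 415 (2006), pp. 406–425.

[4] R. W. Brockett, *Volterra series and geometric control theory*, Automatica, 12 (1976), pp. 167–176.

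[5] P. E. Crouch, *Dynamical realizations of finite Volterra series*, SIAM J. Control Optim., 19 (1981), pp. 177–202.

[6] P. D'Alessandro, A. Isidori, and A. Ruberti, *Realization and structure theory of bilinear dynamical systems*, SIAM J. Control, 12 (1974), pp. 517–535.

[7] H. Faßbender, S. Gugercin, and T. Peters, *Bilinear quadratic output systems and balanced truncation*, arXiv:2507.03684, 2025.

[8] H. Faßbender, S. Gugercin, and T. Peters, *Bilinear systems with quadratic outputs: $\mathcal H_2$ analysis, optimality conditions for model reduction, and algorithmic solutions*, arXiv:2607.19507, 2026.

[9] H. Faßbender, S. Gugercin, and T. Peters, *Truncated $\mathcal H_2$ optimal model order reduction for bilinear quadratic output systems*, arXiv:2610.37387, 2026.

[10] D. Goswami and D. A. Paley, *Bilinearization, reachability, and optimal control of control-affine nonlinear systems: A Koopman spectral approach*, IEEE Trans. Automat. Control, 67 (2022), pp. 2715–2728.

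[11] A. J. Krener, *Bilinear and nonlinear realizations of input-output maps*, SIAM J. Control, 13 (1975), pp. 827–834.

[12] C. Lesiak and A. J. Krener, *The existence and uniqueness of Volterra series for nonlinear systems*, IEEE Trans. Automat. Control, 23 (1978), pp. 1090–1095.

[13] M. Redmann, *Tree-based solution representations for quadratic bilinear systems and their consequences in model order reduction*, arXiv:2607.07841, 2026.

[14] W. J. Rugh, *Nonlinear System Theory: The Volterra/Wiener Approach*, Johns Hopkins University Press, 1981.

[15] C. F. Van Loan, *Computing integrals involving the matrix exponential*, IEEE Trans. Automat. Control, 23 (1978), pp. 395–404.

[16] L. Zhang and J. Lam, *On $H_2$ model reduction of bilinear systems*, Automatica, 38 (2002), pp. 205–216.
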